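# Cooperative Set Function Optimization: A One-Recurrence Proof for Greedy Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of $n$ agents who cannot communicate is rewarded for the union of their selections. In the GREEDY-SAMPLING strategy of Malkomes et al., every agent computes the same greedy set of size $nk$ and draws from it uniformly $k$ times. They proved that, for nonnegative monotone submodular rewards, the expected reward is at least $(1-\frac1e)^2$ times the optimum. Their proof combines the classical greedy guarantee with a separate analysis of sampling. We show that the separate analysis can be removed: the recurrence behind the greedy guarantee also governs the agents' draws, and so supplies both factors of $1-\frac1e$. The resulting proof takes a few lines and invokes no earlier theorem about submodular functions.

**Keywords:** Cooperative agents, Submodular maximization, Greedy algorithm, Random sampling

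## 1. INTRODUCTION

We study how much a team loses when its members must choose without talking to one another. Malkomes, Lu, Hoffman, Garnett, Moseley, and Mann [6] posed this question with foraging insects and underwater vehicles in mind. In both examples the difficulty is duplicated effort: identical agents following one deterministic rule all make the same choice.

Their remedy is to randomize over a common shortlist. Each of the $n$ agents runs the greedy algorithm with the whole team's budget $nk$, and then spends its own budget $k$ on uniform draws from the result. The main theorem of [6] states that, for a nonnegative monotone submodular reward, this earns at least a $(1-\frac1e)^2$ fraction of the optimum in expectation.

The two factors of $1-\frac1e$ have different explanations in [6]. One is the approximation ratio of the greedy algorithm. The other is the chance that some agent draws a given element, and a further argument converts this chance into a bound on value.

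**Contributions:** We derive both factors from one fact. Starting from the empty set, $N$ steps that are each at least as good as a uniform draw from an $N$-element set $B$ collect at least a $1-\frac1e$ fraction of the value of $B$. Greedy steps qualify when $B$ is an optimal set, because a maximum is at least an average. The agents' draws qualify when $B$ is the greedy set, by definition. The entire proof is thus the textbook greedy analysis, written with an expectation, followed by these two observations.

## 2. RELATED WORK

The proof in [6] has three parts:

1. the greedy guarantee, quoted from Nemhauser, Wolsey, and Fisher [7];
2. a lower bound on the value of every subset of the greedy set, obtained by weighting each element by its greedy gain and comparing two ordered chains of sets;
3. an estimate of the probability that each element is selected.

Part 2 can be replaced by a general sampling inequality. Feige, Mirrokni, and Vondrák [4] give one for elements included independently. Lemma 1 of da Ponte Barbosa et al. [3] allows dependent inclusions, as needed here, and rests on the convexity of the Lovász extension. Such a substitution moves the work of part 2 into the cited result, and parts 1 and 3 remain.

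Our proof differs from these in that it needs only the argument for part 1, which we give in full. It uses no element weights, inclusion probabilities, or extension of the reward function.

The technique itself is classical. Inequality (2) below and the recurrence it yields come from [7]. Viewing a greedy step as an improvement on a random draw from an optimal solution is the idea behind Young's oblivious rounding [8], and is explicit for maximum coverage in his notes [9]. Buchbinder et al. [1] run the recurrence in expectation to analyze a randomized greedy algorithm. Closest to our treatment of sampling is the work of Calinescu et al. [2], who analyze independent rounding with Poisson clocks and a continuous-time form of the recurrence. Our contribution is the observation that a single discrete statement covers both stages of GREEDY-SAMPLING. We know of no earlier proof of the theorem of [6] along these lines.

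## 3. PROBLEM DESCRIPTION

We use the model of [6]. There are $n\ge1$ agents, each with budget $k\ge1$, and we write $N=nk$. The ground set $\mathcal V$ is finite. The algorithm of [6] presupposes $|\mathcal V|\ge N$, and we assume this too; smaller ground sets are treated in Section 4.2.

For a function $f\colon 2^{\mathcal V}\to\mathbb R$, denote the marginal gain of an element $b$ by

$$f(b\mid A)=f(A\cup\{b\})-f(A).$$

This is zero when $b\in A$. The function is *monotone* if all marginal gains are nonnegative. It is *submodular* if $f(b\mid A)\ge f(b\mid A')$ whenever $A\subseteq A'$ and $b\notin A'$.

Agent $i$ returns a set $S_i$ of at most $k$ elements, and the team receives $f(\cup_i S_i)$. The benchmark is

$$\mathrm{OPT}=\max_{S\subseteq\mathcal V,\ |S|\le N}f(S).$$

**Agent Strategies:** A strategy is a distribution $\pi$ on $\mathcal V$ shared by all agents. Each agent makes $k$ draws from $\pi$ with replacement and returns the set of elements drawn. All $N$ draws are independent.

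## 4. ALGORITHMS

We first prove the main theorem, and then check that the proof also covers two variations of the sampling rule.

### 4.1 Sampling from the greedy solution

GREEDY starts from the empty set and, $N$ times, adds a new element of largest marginal gain. Ties are broken by an arbitrary fixed rule, so all agents obtain the same set $G$, with $|G|=N$. GREEDY-SAMPLING takes $\pi$ to be uniform on $G$. Put

$$c=1-\left(1-\frac1N\right)^N\ \ge\ 1-\frac1e.$$

**THEOREM 1** (Malkomes et al. [6]). *If $f$ is nonnegative, monotone, and submodular, then* GREEDY-SAMPLING *satisfies*

$$\mathbb E\big[f(\cup_i S_i)\big]\ \ge\ c^2\,\mathrm{OPT}\ \ge\ \left(1-\frac1e\right)^2\mathrm{OPT}.$$

**Proof of [Theorem 1]** Fix $B\subseteq\mathcal V$, and let $\emptyset=A_0,A_1,\dots,A_N$ be any sets, possibly random, such that

$$\mathbb E\big[f(A_{t+1})-f(A_t)\big]\ \ge\ \frac1N\,\mathbb E\Big[\sum_{b\in B}f(b\mid A_t)\Big]\qquad(0\le t<N).\tag{1}$$

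Adding the elements of $B$ to $A_t$ one at a time, submodularity and then monotonicity give

$$\sum_{b\in B}f(b\mid A_t)\ \ge\ f(A_t\cup B)-f(A_t)\ \ge\ f(B)-f(A_t).\tag{2}$$

So the gap $d_t=f(B)-\mathbb E[f(A_t)]$ satisfies $d_{t+1}\le(1-\frac1N)\,d_t$. Since $f(\emptyset)\ge0$, we get $d_N\le(1-\frac1N)^N f(B)$, that is,

$$\mathbb E\big[f(A_N)\big]\ \ge\ c\,f(B).\tag{3}$$

We apply this twice.

* Let $B$ be an optimal set and $A_t$ the first $t$ greedy choices. The greedy gain is nonnegative and at least each of the at most $N$ terms $f(b\mid A_t)$, so (1) holds. Hence $f(G)\ge c\,\mathrm{OPT}$.
* Let $B=G$, list the team's $N$ draws agent by agent, and let $A_t$ be the set of elements in the first $t$ draws. The next draw is uniform on $G$ and independent of $A_t$, so (1) holds with equality. Hence $\mathbb E[f(\cup_iS_i)]\ge c\,f(G)\ge c^2\,\mathrm{OPT}$. □

The companion result of [6] for modular functions, those with $f(S)=\sum_{b\in S}f(\{b\})$, follows as it does there.

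**COROLLARY 1.** *If $f$ is nonnegative and modular, then* GREEDY-SAMPLING *has expected reward at least $c\,\mathrm{OPT}$. No strategy of the form in Section 3 guarantees a larger factor for all such $f$.*

**Proof of [Corollary 1]** GREEDY selects $N$ elements of largest value, so $f(G)=\mathrm{OPT}$, and the second application of (3) gives the guarantee. For the converse, take $|\mathcal V|=N$ and $f(S)=|S|$. By concavity of $x\mapsto 1-(1-x)^N$ on $[0,1]$, any $\pi$ earns

$$\sum_{b\in\mathcal V}\big(1-(1-\pi_b)^N\big)\ \le\ cN\ =\ c\,\mathrm{OPT}.\qquad\square$$

### 4.2 Adapting the sampling rule

Marginal gains are nonnegative and vanish on $A_t$. Therefore (1) holds with $B=G$ as soon as each element of $G\setminus A_t$ is drawn next with probability at least $1/N$, conditional on the earlier draws. This gives Theorem 1 in two further settings.

*Sampling without replacement.* Suppose each agent independently draws $k$ distinct elements of $G$ uniformly. Given the earlier draws, the next one is uniform on a subset of $G$ that contains $G\setminus A_t$, so the condition holds.

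We include this case because [6] defines the strategy with replacement, but its proof uses the per-agent inclusion probability $1/n$, which is the value without replacement. The theorem holds under either reading. Without replacement, the argument of [6] gives the finer sampling factor $1-(1-\frac1n)^n$. We do not recover that refinement, which the theorem does not require.

*Small ground sets.* If $1\le|\mathcal V|<N$, let GREEDY stop at $G=\mathcal V$, and draw uniformly from $G$ with replacement. Then $f(G)=\mathrm{OPT}$, and each element has probability greater than $1/N$ in each draw.

## 5. DEMONSTRATIONS

We show that the short proof loses nothing: for sampling with replacement, the factor $c^2$ cannot be increased for any $n$ and $k$. When $N=1$ we have $c=1$, so assume $N\ge2$. We use the standard rows-and-columns example for greedy maximum coverage (see, e.g., [5]).

Fix $0<q<1-\frac1N$. Let $\mathcal V$ consist of the following $2N$ rectangles in the unit square:

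$$\text{columns }\ \big[\tfrac{j-1}{N},\tfrac jN\big]\times[0,1],\qquad\text{rows }\ [0,1]\times\big(q^{j},q^{j-1}\big],\qquad j=1,\dots,N.$$

Let $f(S)$ be the area covered by $S$. This function is nonnegative, monotone, and submodular, and the columns give $\mathrm{OPT}=1$.

Once rows $1,\dots,t$ have been chosen, with $0\le t<N$, every column has gain $q^t/N$. Row $t+1$ has the strictly larger gain $(1-q)q^t$, which also exceeds that of every later row. So $G$ consists of the $N$ rows, whatever the tie-breaking rule, and $f(G)=1-q^N$.

The rows are disjoint, and each is drawn at least once with probability $c$. The expected reward is therefore exactly $c\,(1-q^N)$, which tends to $c^2$ as $q\uparrow1-\frac1N$.

## 6. CONCLUSION

We gave a self-contained proof of the $(1-\frac1e)^2$ guarantee for GREEDY-SAMPLING on nonnegative monotone submodular functions. The greedy choices close the gap to the optimum, and the agents' draws close the expected gap to the greedy value. One recurrence bounds both gaps, so no separate sampling analysis is needed.
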